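\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\BQP}{BQP}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\supp}{supp}

\title{The geometric rank of stable set polytopes\\ and the Hirsch problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arulselvan and Karch~\cite{AK} proved Padberg's conjecture that matching polytopes have geometric rank at most one. We show that the geometric rank of stable set polytopes is unbounded, and that it reproduces the edge distances of arbitrary rational polytopes. From a rational polytope $Q$ and a vertex $q$, we construct in polynomial time a graph whose stable set polytope has geometric rank $e$ or $e+1$, where $e$ is the largest distance from $q$ to a vertex of $Q$. The graph has $n$ nodes and at most $2n$ maximal stable sets. For such graphs the rank can be $\Omega(n^{1/7})$ and is NP-hard to compute. It is polynomially bounded if and only if the diameter of every rational polytope is polynomially bounded in its encoding length.
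\end{abstract}

\section{Preliminaries}

The geometric rank is due to Padberg~\cite{Pa13}, and we use his definitions as they are stated in~\cite{AK}. Let $P\subset\R^n$ be a full dimensional polytope with integer vertices, and let $\mathcal F$ contain one inequality for each facet of $P$. Two facets are \emph{adjacent} if they meet in a ridge, that is, in a face of dimension $n-2$.

\begin{defn}
A subset of $\mathcal F$ is a \emph{formulation} of $P$ if its integer solutions are exactly the points of $P\cap\Z^n$. It is \emph{minimal} if no proper subset of it is a formulation.
\end{defn}

\begin{defn}
A facet has \emph{rank} $0$ if it belongs to some minimal formulation. The rank of any other facet is the least number of steps between adjacent facets that lead from it to a facet of rank $0$. The \emph{geometric rank} $\rho(P)$ is the largest rank of a facet.
\end{defn}

Thus $\rho(P)$ measures how far the complete linear description of $P$ lies from its integer programming formulations. Matching polytopes have $\rho\le1$~\cite{AK,Ar15}. We know of no published family of $0/1$ polytopes for which $\rho$ was shown to be unbounded.

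For a vertex $q$ of a polytope $Q$, the \emph{eccentricity} $\ecc_Q(q)$ is the largest distance from $q$ to another vertex along the edges of $Q$. The \emph{diameter} is the largest eccentricity. Santos~\cite{Sa12} disproved Hirsch's original bound on the diameter. Kalai and Kleitman~\cite{KK} proved the bound $m^{2+\log_2 d}$ for $d$-polytopes with $m$ facets. The following weak form of the polynomial Hirsch conjecture is, to our knowledge, open. It would follow from a polynomial time simplex method.
\begin{itemize}
\item[(H)] There is a polynomial $p$ such that every polytope given by an integer system of inequalities of binary encoding length $L$ has diameter at most $p(L)$.
\end{itemize}

Related parameters of $0/1$ polytopes are known to be polynomial. Their diameter is at most $n$~\cite{Na}, and the Chv\'atal rank of a relaxation in the unit cube is $O(n^2\log n)$~\cite{ES}; see~\cite{DP} for a quadratic bound. We will see that a polynomial bound on their geometric rank would imply (H).

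The closest earlier results in spirit are the universality theorems of Billera and Sarangarajan~\cite{BS} and of De Loera and Onn~\cite{DO}. They realize a given polytope as a face of a traveling salesman polytope or as a $3$-way transportation polytope. For a lower bound on the rank it is not enough to realize $Q$ as a face of the polar of $P$, since a short path may leave that face. We have to control every ridge of every facet along the way.

We write $\one$ for the vector of ones and $e_i$ for the unit vectors. Standard facts on encoding lengths are taken from~\cite{Sc86}.

\section{Properties of the depth of polyhedra}

This section prepares the polyhedra that will later be turned into graphs.

\begin{defn}
Let $R$ be a pointed unbounded polyhedron. The \emph{depth} of a vertex is its edge distance from the set of vertices that lie on an unbounded edge. We write $\dep(R)$ for the largest depth of a vertex.
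\end{defn}

For a matrix $A$ of full column rank let $R(A)=\{y: Ay\le\one\}$. The slack map $y\mapsto\one-Ay$ identifies $R(A)$ with the nonnegative part of an affine space.

The first lemma says that a slack variable may be replaced by a positive combination of new nonnegative variables. This is an iterated wedge in the sense of Klee and Walkup~\cite{KW}. We include the proof because our polyhedra are unbounded and may be degenerate.

\begin{lem}\label{lem:split}
Let $\mathcal A\subset\R^N$ be an affine space such that $\Sigma=\mathcal A\cap\R^N_+$ is unbounded. Let a finite set $T$ be partitioned into nonempty classes $T_1,\dots,T_N$, and let $w_x>0$ for $x\in T$. Define
\[\pi:\R^T\to\R^N,\quad \pi(s)_i=\sum_{x\in T_i}w_xs_x,\qquad \Sigma'=\pi^{-1}(\mathcal A)\cap\R^T_+ .\]
Then $\pi$ maps the vertices of $\Sigma'$ onto the vertices of $\Sigma$ and preserves their depth.
\end{lem}

\begin{proof}
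Let $s\in\Sigma'$. The directions of the smallest face containing $s$ are the vectors supported on $\supp s$ that $\pi$ maps to directions of $\mathcal A$. Hence the dimension of this face is
\[|\supp s|-|\supp\pi(s)|+\dim(\text{smallest face of $\Sigma$ containing }\pi(s)).\]
So $s$ is a vertex exactly when $\pi(s)$ is a vertex and $s$ has at most one positive entry in each class. Likewise, an edge of $\Sigma'$ is either mapped to a vertex or mapped bijectively onto an edge. In the first case it is bounded, since the fibres of $\pi$ in $\R^T_+$ are bounded. Thus $\pi$ does not increase the depth.

Conversely, choose one element in each class and set all other variables to zero. This defines a face of $\Sigma'$ that $\pi$ maps bijectively onto $\Sigma$. Every vertex $s$ lies in such a face, so every path from $\pi(s)$ to an unbounded edge lifts to such a path from $s$.
\end{proof}

We will need matrices $A$ for which all rows are almost tight at all vertices of $R(A)$.

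\begin{defn}\label{def:flat}
Let $A$ be an $N\times d$ matrix of positive integers of rank $d$, with $N\ge2$ and column sums $\ell_1,\dots,\ell_d$. For each $j$ let $t_j\ge4$ be an integer coprime to $\ell_j$. We call $(A,t)$ \emph{flat} if every vertex $y$ of $R(A)$ satisfies
\begin{equation}\label{eq:flat}
0.6\le\frac{\ell_jy_j}{t_j}\le0.9\qquad\text{and}\qquad\|\one-Ay\|_1\le\frac1{50\,\ell_j}\qquad(j=1,\dots,d).
\end{equation}
The \emph{size} of the pair is $\sum_j\ell_jt_j$.
\end{defn}

\begin{lem}\label{lem:polygon}
For every large integer $k$ there is a flat pair $(A,t)$ of size $O(k^7)$ with $\dep(R(A))=k-1$.
\end{lem}

\begin{proof}
Put $N=2k+1$, $M=100N^4$ and $X=100MN$. Let $A$ have the rows
\[\bigl(X+Mi-i^2,\ X-(M+1)i+i^2\bigr),\qquad i=-k,\dots,k.\]
All entries are within $1\%$ of $X$. The slack of row $i$ at $y$ is
\[1-X(y_1+y_2)+\bigl((M+1)y_2-My_1\bigr)i+(y_1-y_2)i^2 .\]
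Two rows $p<p'$ are both tight exactly when this polynomial in $i$ has the form $c(i-p)(i-p')$. Comparing coefficients gives
\[y_2=c(M-p-p'),\qquad y_1=y_2+c,\qquad c^{-1}=X(2M+1-2p-2p')+pp'.\]
As $c>0$, the point is feasible if and only if $p'=p+1$. So $R(A)$ is an unbounded polygon with $2k$ vertices, and its depth is $k-1$.

At each vertex, $y_1$ and $y_2$ are within $1\%$ of $1/(2X)$, and the total slack is at most $N^3/(MX)\le1/(50\ell_j)$. Since $\ell_j=O(N^6)$, only a bounded number of the primes in $[0.6N,0.8N]$ divide $\ell_j$. Let $t_j$ be any other prime in this interval. Then $\ell_jy_j$ is within $3\%$ of $N/2$, and~\eqref{eq:flat} holds.
\end{proof}

The size of a flat pair counts the entries of $A$ in unary. The next lemma shows that flat pairs of polynomial size nevertheless capture all polytopes given in binary.

\begin{lem}\label{lem:universal}
Let $Q$ be a polytope of dimension $m\ge2$, given by an integer system of encoding length $L$, and let $q$ be a vertex of $Q$. One can compute in polynomial time a flat pair $(A,t)$ of size $L^{O(1)}$ with
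\[\dep(R(A))=\ecc_Q(q)-1 .\]
\end{lem}

\begin{proof}
\textbf{Step 1: Removing $q$ and making the slacks small.}
Let $N$ be the number of inequalities that are not tight on all of $Q$. Let $W\subset\R^N$ be the linear span of the slack vectors of the points of $Q$ in these inequalities. Then $\dim W=m+1$, and $C=W\cap\R^N_+$ is the cone over $Q$.

Choose a linear function $\varphi$ on $W$ that is negative at $q$ and positive at all other vertices of $Q$. For example, take a large multiple of the sum of the slacks that vanish at $q$, and subtract the sum of all slacks. Since $\varphi$ takes both signs on $C$, its kernel contains a strictly positive integer vector $u_1$. Extend $u_1$ to a basis $u_1,\dots,u_m$ of the kernel consisting of integer vectors. Take an integer vector $g\in W$ with $\varphi(g)>0$, and scale $\varphi$ so that $\varphi(g)=1$. All these data can be computed in polynomial time.

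Let $M$ be a large integer, to be fixed at the end. Define a linear function $\varphi_M$ on $W$ by
\[\varphi_M(g)=1,\qquad\varphi_M(u_2)=1/M,\qquad\varphi_M(u_j)=0\quad(j\ne2).\]
Its kernel has the basis given by $b_2=Mu_2-g$ and $b_j=u_j$ for $j\ne2$. Put $\mu=cu_1+u_2$, where $c$ is the least positive integer such that $\mu\ge2|b_j|$ entrywise for all $j$. Then $\varphi_M(\mu)=1/M$. We consider
\[\Sigma=\bigl(\mu+\mathrm{span}(b_1,\dots,b_m)\bigr)\cap\R^N_+=\{s\in C:\varphi_M(s)=1/M\}.\]

There is a number $\Gamma=2^{L^{O(1)}}$, independent of $M$, such that the following hold for all $M\ge\Gamma$.
\begin{itemize}
\item[(i)] At each vertex of $Q$, the value of $\varphi_M$ has the same sign as that of $\varphi$ and at least half its absolute value.
\item[(ii)] Every vertex $s$ of $\Sigma$ has $\|s\|_1\le\Gamma/M$.
\item[(iii)] If $\sum_jc_jb_j$ is the difference of two vertices of $\Sigma$, then $|c_j|\le\Gamma/M$ for all $j$.
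\end{itemize}
Statement (i) holds because the vertices of $Q$ have polynomial encoding length, and (ii) follows from (i). For (iii), note that $-c_2$ and the $c_j$ with $j\neq 2$ are coordinates in the basis $g,u_1,\dots,u_m$, which does not depend on $M$.

By (i), the vertices of $\Sigma$ correspond to the vertices of $Q$ other than $q$. Its bounded edges correspond to the edges of $Q$ that avoid $q$, and its unbounded edges to the edges at $q$. Hence $\dep(\Sigma)=\ecc_Q(q)-1$.

\medskip
\textbf{Step 2: Making the coefficients small.}
For $i=1,\dots,N$ let $K_i$ be the largest integer with $2^{K_i+1}-1\le\mu_i$. The class $T_i$ has an element $(i,k)$ of weight $2^k$ for each $k=0,\dots,K_i$. It has a second element $(i,k)'$ of weight $2^k$ whenever $2^k$ occurs in the binary expansion of $\mu_i-(2^{K_i+1}-1)$. With $\pi$ as in Lemma~\ref{lem:split}, we get $\pi(\one)=\mu$.

The $i$th entry of $b_j$ has absolute value at most $\mu_i/2\le2^{K_i+1}-1$. So binary expansion gives a vector $\hat b_j\in\{0,\pm1\}^T$ with $\pi(\hat b_j)=b_j$. The kernel of $\pi$ has the basis
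\begin{equation}\label{eq:kernel}
e_{(i,k)}-2e_{(i,k-1)}\quad(1\le k\le K_i),\qquad e_{(i,k)'}-e_{(i,k)} .
\end{equation}
Let $E$ be the matrix whose columns are the $\hat b_j$ and the vectors~\eqref{eq:kernel}. It has $N'=|T|$ rows and $d<N'$ linearly independent columns, and its entries have absolute value at most $2$. The slack vectors of $R(E)$ form exactly the polyhedron $\Sigma'$ of Lemma~\ref{lem:split}. Therefore $\dep(R(E))=\dep(\Sigma)$.

Put $\varepsilon=2(m+1)\Gamma/M$. We claim that any two vertices $z,z'$ of $R(E)$ satisfy
\begin{equation}\label{eq:close}
\|\one-Ez\|_1\le\varepsilon\qquad\text{and}\qquad\|z-z'\|_\infty\le\varepsilon .
\end{equation}
The total slack is at most $\Gamma/M$ by (ii), since all weights are at least $1$. For the second bound, write
\[E(z-z')=\sum_jc_j\hat b_j+r,\qquad r\in\ker\pi.\]
By (ii) and (iii) we have $|c_j|\le\Gamma/M$ and $\|r\|_\infty\le\varepsilon/2$. Expand $r$ in the basis~\eqref{eq:kernel}. The coefficient of $e_{(i,k)'}-e_{(i,k)}$ is $r_{(i,k)'}$. For fixed $i$, the coefficients $\gamma_k$ of $e_{(i,k)}-2e_{(i,k-1)}$ satisfy
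\[2\gamma_{k+1}=\gamma_k-r_{(i,k)}-r_{(i,k)'},\qquad\gamma_0=0,\]
where absent terms are zero. By induction $|\gamma_k|\le\varepsilon$, which proves~\eqref{eq:close}.

\medskip
\textbf{Step 3: Making the coefficients positive.}
Put $h=1000d$ and $D=10^6d^2$, and suppose that $\varepsilon\le1/(2D)$. Fix a vertex $z^0$ of $R(E)$, and number the coordinates so that $|z^0_1|$ is the largest. By~\eqref{eq:close}, $|z_1^0|\ge1/(4d)$. Let $U_0$ be the $d\times d$ matrix with columns
\[Dz^0-h(e_2+\dots+e_d),\quad Dz^0+he_2,\quad\dots,\quad Dz^0+he_d .\]
Then $U_0y^0=z^0$ for $y^0=\one/(dD)$.

Suppose that $\|U_0y\|_\infty\le1$. The first coordinate gives $|\sum_jy_j|\le4d/D$. Eliminating $\sum_jy_j$ from the other coordinates gives $|y_j-y_1|\le2/h$. Hence $\|y\|_\infty\le4/h+4/D\le5/h$, so $\|U_0^{-1}\|_\infty\le5/h$.

Round the entries of $U_0$ to the nearest integers to obtain $U$. Since $\|U-U_0\|_\infty\le d/2$, the matrix $U$ is invertible and $\|U^{-1}\|_\infty\le10/h$. The integer matrix $A'=EU$ satisfies $R(A')=U^{-1}R(E)$. Each of its entries differs from $D$ by at most $D\varepsilon+2dh+d\le D/100$. If $y=U^{-1}z$ is a vertex of $R(A')$, then
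\[\|y-y^0\|_\infty\le\frac{10}h\,\|z-Uy^0\|_\infty\le\frac{10}h\Bigl(\varepsilon+\frac1{2D}\Bigr)\le\frac1{100\,dD}.\]

\medskip
\textbf{Step 4: Choosing $t$ and $M$.}
Let $p$ be a prime between $2N'D$ and $4N'D$, and let $k$ be the integer nearest to $3pd/(4N')$. Then $D\le k<p$. Form $A$ by repeating each row of $A'$ exactly $k$ times, so that $R(A)=R(A')$, and put $t_j=p$ for all $j$.

Each column sum $\ell_j$ is a product of two positive integers less than $p$, so it is coprime to $p$. It lies within $1\%$ of $kN'D$. Therefore $\ell_jy_j/p$ is within $4\%$ of $3/4$ at every vertex. The total slack at a vertex is at most $k\varepsilon$.

It remains to ensure that $\varepsilon\le1/(2D)$ and $k\varepsilon\le1/(50\ell_j)$. The numbers $N',d,D,p,k,\ell_j$ are bounded by a fixed polynomial in $L+\log M$, whereas $\varepsilon=2^{L^{O(1)}}/M$. So both conditions hold when $\log M$ is a suitable polynomial in $L$. The size of $(A,t)$ is then $L^{O(1)}$.
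\end{proof}

\section{Stable set polytopes and the Hirsch problem}

For a graph $G$ on a set $V$ of $n$ nodes, $\STAB(G)$ is the convex hull of the incidence vectors of its stable sets. The matching polytopes are the stable set polytopes of line graphs. Write $a(S)=\sum_{v\in S}a_v$ and
\[\mathcal D(G)=\{a\in\R^V: a(S)\le1\text{ for every stable set }S\}.\]
The cone of valid inequalities for $\STAB(G)$ is the homogenization of $\mathcal D(G)$. Its extreme rays correspond to the facets, and its two dimensional faces to the ridges. The facets of $\STAB(G)$ are therefore
\begin{itemize}
\item[(i)] $x_v\ge0$, for $v\in V$;
\item[(ii)] $\sum_v a_vx_v\le1$, for the vertices $a$ of $\mathcal D(G)$.
\end{itemize}
Two facets of type (ii) are adjacent exactly when their vertices are joined by an edge of $\mathcal D(G)$. The facet given by $a$ is adjacent to $x_v\ge0$ exactly when the ray $a-\R_+e_v$ is an edge of $\mathcal D(G)$, and every unbounded edge has this form. All vertices of $\mathcal D(G)$ are nonnegative, since a node with $a_v<0$ lies in no tight stable set. We identify a facet of type (ii) with its vector $a$.

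Our main result is the following.

\begin{thm}\label{thm:main}
Given a rational polytope $Q$ of dimension at least two, described by inequalities, and a vertex $q$ of $Q$, one can construct in polynomial time a graph $G$ with
\[\ecc_Q(q)\ \le\ \rho(\STAB(G))\ \le\ \ecc_Q(q)+1 .\]
If $G$ has $n$ nodes, then it has at most $2n$ maximal stable sets.
\end{thm}

Let $\mathcal G$ be the class of graphs with at most twice as many maximal stable sets as nodes.

\begin{thm}\label{thm:cons}
\begin{itemize}
\item[(a)] For every $k$ there is a graph $G\in\mathcal G$ with $O(k^7)$ nodes and $\rho(\STAB(G))\ge k$.
\item[(b)] Statement {\rm(H)} holds if and only if $\rho(\STAB(G))$ is bounded on $\mathcal G$ by a polynomial in $n$. Unconditionally, it is at most $n^{O(\log n)}$ on $\mathcal G$.
\item[(c)] Computing $\rho(\STAB(G))$ is NP-hard, even for $G\in\mathcal G$.
\end{itemize}
\end{thm}

\textit{Note: The maximum weight stable set problem is solvable in polynomial time on $\mathcal G$, by listing the maximal stable sets~\cite{TIAS}. So a tractable problem can have unbounded geometric rank.}

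\medskip
We need two lemmas. The first one locates the facets of rank $0$, taking all minimal formulations into account.

\begin{lem}\label{lem:rank}
The facets of type (i) have rank $0$. A facet $a$ of type (ii) has rank at most $1$ if some $a_v$ is zero. It has rank at least $1$ if $a_v\le1/2$ for all $v$.
\end{lem}

\begin{proof}
The point $-e_v$ violates no facet other than $x_v\ge0$. So every formulation contains all facets of type (i).

Suppose that $a_v=0$. The stable sets tight at $a$ span $\R^V$. After deleting $v$ from them, they are still tight and they span the hyperplane $x_v=0$. Hence $a-\R_+e_v$ is an edge of $\mathcal D(G)$, and $a$ is adjacent to $x_v\ge0$.

Finally, suppose that $a$ belongs to a minimal formulation. Then some integer point $z$ violates $a$ and no other member of this formulation. Thus $z\ge0$, and $z$ is not the incidence vector of a stable set. It follows that $z\ge e_u+e_v$, where $u$ and $v$ are equal or adjacent. The point $e_u+e_v$ violates some member $a'$ of the formulation, which must be of type (ii). Since $a'\ge0$, the point $z$ violates $a'$ too, and so $a'=a$. Hence $a_u+a_v>1$.
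\end{proof}

The second lemma turns a flat pair into a graph. It uses the familiar correspondence between circular arcs and network flows; see~\cite{BOR}.

\begin{lem}\label{lem:graph}
From a flat pair $(A,t)$ one can construct, in time polynomial in its size, a graph $G\in\mathcal G$ with $n=d+10\sum_j\ell_jt_j$ nodes such that
\[\dep(R(A))+1\ \le\ \rho(\STAB(G))\ \le\ \dep(R(A))+2 .\]
\end{lem}

\begin{proof}
The nodes of $G$ will be subsets of a ground set $T$, and two nodes will be adjacent when they are disjoint. The set $T$ is divided into classes $T_1,\dots,T_N$, one for each row of $A$. It consists of a \emph{core element} $c_i\in T_i$ for each row and a \emph{circle} for each column.

\medskip
\textbf{Step 1: The construction.}
Fix a column $A_j$, and write $\ell=\ell_j$ and $t=t_j$. Its circle is a copy of the integers modulo $10\ell t$. Assign the residues modulo $\ell$ to the rows so that row $i$ receives $A_{ij}$ of them. An element of the circle belongs to the class of its residue.

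The \emph{arc} $[x,x')$ is the set $\{x,x+1,\dots,x'-1\}$. It starts at $x$ and ends at $x'$. The points $x_k=10\ell k$, for $k=0,\dots,t-1$, divide the circle into $t$ \emph{long arcs} $[x_k,x_{k+1})$. Define
\[
\psi(x)=\begin{cases}
x+2\ell-1&\text{if }x=x_k+4\ell\text{ for some }k,\\
x+\ell-1&\text{if }x_k+4\ell<x<x_k+5\ell\text{ for some }k,\\
x+\ell&\text{otherwise.}
\end{cases}
\]
The map $\psi$ sends each block $[b\ell,(b+1)\ell)$ bijectively onto the next block. One turn around the circle lowers the residue modulo $\ell$ by $t$. As $t$ is coprime to $\ell$, the permutation $\psi$ consists of a single cycle.

Take all arcs $[x,\psi(x))$. Exactly one of them starts and one ends at each point, and their average length is $\ell$. So they cover each element exactly $\ell$ times. For $k=1,\dots,t-1$, but not for $k=0$, merge the two arcs $[x_k-\ell,x_k)$ and $[x_k,x_k+\ell)$ into one. Call the resulting arcs \emph{short}. Together with the long arcs we now have $10\ell t+1$ arcs.

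Regard each arc as a directed edge from its start to its end. Then the short arcs form one directed cycle and the long arcs form another. These two cycles have only the point $0$ in common.

An arc of length $\ell-1$ or $2\ell-1$ is called a \emph{port}. There are $\ell t$ ports, and all other arcs have length divisible by $\ell$. A port starting at $x$ contains the residue of $x-1$ once less often than each other residue. We add to this port the core element in the class of $x-1$.

The nodes of $G$ are the sets obtained in this way from all $d$ circles. By construction, for every node $v$ of the $j$th circle there is a positive integer $\kappa_v$ with
\begin{equation}\label{eq:count}
|v\cap T_i|=\kappa_vA_{ij}\qquad(i=1,\dots,N).
\end{equation}
Moreover,
\begin{equation}\label{eq:sizes}
|T_i|=1+10\sum_jt_jA_{ij}\qquad\text{and}\qquad|T|=n+N-d .
\end{equation}

\medskip
\textbf{Step 2: The members of a stable set have a common element.}
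Let $S$ be a nonempty stable set, that is, a family of pairwise intersecting nodes.

\smallskip
\textit{Case 2a: Two members of $S$ have disjoint arcs.}
They must both be ports with the same core element $c_i$. The ports inside $[x_k,x_{k+1})$ lie in $[x_k+4\ell,x_k+6\ell)$, and they all contain $x_k+5\ell-1$. So our two ports lie in different long arcs, possibly of different circles. Short arcs have length at most $2\ell$, and hence no arc meets both ports. Every member of $S$ must therefore contain $c_i$.

\smallskip
\textit{Case 2b: The arcs of the members of $S$ pairwise intersect.}
They lie on one circle. Since $t\ge4$, each covers at most a quarter of it. They all meet a fixed one of them, so together they do not cover the circle. They are thus pairwise intersecting intervals of a line, and they have a common element.

\smallskip
It follows that $G$ has at most $|T|\le2n$ maximal stable sets. Let $B$ be the $T\times V$ incidence matrix of elements and nodes. The nodes containing a given element form a stable set, and we conclude that
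\begin{equation}\label{eq:local}
\mathcal D(G)\cap\R^V_+=\{a\in\R^V_+: Ba\le\one\}.
\end{equation}

\medskip
\textbf{Step 3: $R(B)$ and $R(A)$ have the same depth.}
Let $\pi:\R^T\to\R^N$ sum the coordinates in each class. Let $a\in\R^V$ and $s=\one-Ba$. By~\eqref{eq:count} and~\eqref{eq:sizes},
\begin{equation}\label{eq:proj}
\pi(s)=\one-Ay,\qquad\text{where}\quad y_j=\sum_{v\text{ in circle }j}\kappa_va_v-10t_j .
\end{equation}

We record three identities for the $j$th circle. First, if $v$ ends at $x\ne0$ and $v'$ starts there, then subtracting two consecutive rows of $B$ gives
\begin{equation}\label{eq:diff}
a_{v'}-a_v=s_{x-1}-s_x .
\end{equation}
Second, add up all rows of $B$ that belong to the circle. The arc of $v$ has length $\kappa_v\ell-1$ if $v$ is a port and $\kappa_v\ell$ otherwise. This gives
\begin{equation}\label{eq:ports}
\sum_{v\text{ port}}a_v=\ell y_j+\sum_{x\text{ in the circle}}s_x .
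\end{equation}
Third, if $v$ is a long arc and $x\in v$, then
\begin{equation}\label{eq:long}
a_v=1-s_x-\sum_{u\ni x,\ u\text{ short}}a_u .
\end{equation}

The vector $s$ determines $y$, because $A$ has rank $d$. It then determines the differences between the weights of the short arcs by~\eqref{eq:diff}, these weights themselves by~\eqref{eq:ports}, and the remaining weights by~\eqref{eq:long}. So the map $a\mapsto s$ is injective.

By~\eqref{eq:proj}, the image of this map lies in the affine space $\pi^{-1}(\one-A\R^d)$. This space has dimension $|T|-N+d=n$, so it equals the image. Lemma~\ref{lem:split} now applies with all weights equal to $1$. It gives $\dep(R(B))=\dep(R(A))$, and it shows that $y$ is a vertex of $R(A)$ whenever $a$ is a vertex of $R(B)$.

\medskip
\textbf{Step 4: Every vertex $a$ of $R(B)$ has $0<a_v<1/2$ for all $v$.}
Since $s\ge0$, we have $\sigma:=\|s\|_1=\|\one-Ay\|_1\le1/(50\ell)$. By~\eqref{eq:diff}, the weights of any two short arcs of the circle differ by at most $2\sigma$. By~\eqref{eq:ports}, the average weight of its $\ell t$ ports is within $\sigma$ of $y_j/t$. With~\eqref{eq:long} we obtain
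\[\Bigl|a_v-\frac{y_j}t\Bigr|\le3\sigma\quad(v\text{ short}),\qquad
\Bigl|a_v-\Bigl(1-\frac{\ell y_j}t\Bigr)\Bigr|\le4\ell\sigma\quad(v\text{ long}).\]
By~\eqref{eq:flat}, the short arcs have weights in $[0.54/\ell,\,0.96/\ell]$ and the long arcs have weights in $[0.02,\,0.48]$. As $\ell\ge2$, the claim follows.

\medskip
\textbf{Step 5: The rank.}
By~\eqref{eq:local}, the polyhedra $\mathcal D(G)$ and $R(B)$ coincide near every strictly positive point. By Step 4, the vertices of $R(B)$ are therefore exactly the strictly positive vertices of $\mathcal D(G)$. Call these facets \emph{inner}. Two inner facets are adjacent exactly when they are joined by an edge of $R(B)$. An inner facet is adjacent to a facet that is not inner exactly when it lies on an unbounded edge of $R(B)$.

Consequently, an inner facet of depth $k$ in $R(B)$ is exactly $k+1$ steps away from the nearest facet that is not inner. By Lemma~\ref{lem:rank} and Step 4, no inner facet has rank $0$, and all other facets have rank at most $1$. So an inner facet of depth $k$ has rank $k+1$ or $k+2$. Taking the largest $k$ proves the lemma.
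\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:graph} to the flat pair given by Lemma~\ref{lem:universal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
\textbf{Part (a).} Apply Lemma~\ref{lem:graph} to the flat pair given by Lemma~\ref{lem:polygon}.

\medskip
\textbf{Part (b).} Suppose that the rank is polynomially bounded on $\mathcal G$. Theorem~\ref{thm:main}, applied at a vertex of largest eccentricity, then yields (H).

For the converse, let $G\in\mathcal G$ and $K=\mathcal D(G)\cap\R^V_+$. This polytope is described by at most $3n$ inequalities with coefficients in $\{0,\pm1\}$. We claim that
\[\rho(\STAB(G))\le1+\operatorname{diam}(K).\]
By Lemma~\ref{lem:rank}, it suffices to consider a strictly positive facet $a$. It is a vertex of $K$. Follow a shortest path in $K$ from $a$ to the origin, and stop at the first vertex $a'$ with a zero coordinate.

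All earlier vertices on the path, and the edges between them, are also vertices and edges of $\mathcal D(G)$. The last edge is contained in an edge of $\mathcal D(G)$. If that edge is unbounded, it leads to a facet of type (i). Otherwise its other end lies in $K$ and so equals $a'$, which has rank at most $1$. This proves the claim. Statement (H) now gives a polynomial bound, and the theorem of Kalai and Kleitman gives $n^{O(\log n)}$.

\medskip
\textbf{Part (c).} We use an argument of Sanit\`a~\cite{Sa18}, which we recall in the form needed here. Let $Q$ be the fractional matching polytope of a graph with $\nu$ nodes and at least one edge. The components of the support of a vertex $x$ of $Q$ are single edges of value $1$ and odd cycles of value $1/2$~\cite{Sc03}. Put
\[\Phi(x)=\tfrac12\bigl(\text{number of covered nodes}+\text{number of odd cycles}\bigr).\]
Then $x$ has distance $\Phi(x)$ from the origin. For the upper bound, add the components one after another. An edge takes one step. A cycle of length $2k+1$ takes $k$ steps for a matching in it and one further step.

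For the lower bound, consider the support of the midpoint of an edge of $Q$. Only one of its components changes along the edge. Suppose that this component has cyclomatic number $c$ and has $f$ nodes whose degree constraint is not tight. The smallest face containing the midpoint then has dimension at least $c+f-1$, so $c+f\le2$. Hence $\Phi$ changes by at most $(c+f)/2\le1$ along the edge.

It follows that $\ecc_Q(0)\le2\nu/3$, with equality exactly when the nodes can be partitioned into triangles. Deciding this is NP-complete~\cite{GJ}. Now apply Theorem~\ref{thm:main} to $Q\times Q$ at the origin, whose eccentricity is $2\ecc_Q(0)$. The resulting graph satisfies $\lfloor\rho(\STAB(G))/2\rfloor=\ecc_Q(0)$.
\end{proof}

We have not optimized the exponent in part (a). By part (b), a superpolynomial lower bound on $\mathcal G$ would refute the polynomial Hirsch conjecture.

\medskip
To complement part (a), we show that a standard NP-hard problem has geometric rank zero. The Boolean quadric polytope $\BQP_n$ is the convex hull of the points $(x,y)$ with $x\in\{0,1\}^n$ and $y_{ij}=x_ix_j$ for $i<j$. The inequalities
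\begin{equation}\label{eq:bqp}
y_{ij}\ge0,\qquad y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1
\end{equation}
define facets and constitute a formulation. Each \emph{switching} $x_k\mapsto1-x_k$ induces an affine automorphism of $\BQP_n$ that preserves the integer lattice~\cite{Pa89}.

\begin{prop}
For $n\ge3$, every facet of $\BQP_n$ belongs to a minimal formulation. That is, $\rho(\BQP_n)=0$.
\end{prop}

\begin{proof}
Let $f\ge0$ be a facet. Each of the conditions $x_i=0$, $x_i=1$, $x_i=x_j$ and $x_i\ne x_j$ selects a set of vertices that spans an affine space of codimension at least two. So some $y_{ij}$ has a nonzero coefficient in $f$, and the facet contains vertices with $x_i=x_j$ as well as vertices with $x_i\ne x_j$. If the coefficient is positive, decrease $y_{ij}$ by one at a vertex of the first kind. Otherwise increase it by one at a vertex of the second kind. The resulting integer point $z$ violates $f$, and it violates exactly one inequality of~\eqref{eq:bqp}.

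Let $\mathcal V(z)$ be the set of facets violated by $z$. Suppose that an integer point $z'\notin\BQP_n$ has $\mathcal V(z')\subseteq\mathcal V(z)$. Then $z'$ violates the same single inequality of~\eqref{eq:bqp}. As $n\ge3$, its $x$-coordinates are binary, and all its $y$-coordinates except $y_{ij}$ are the correct products. The violated inequality determines $x_i$, $x_j$ and $y_{ij}$. So $z'$ is obtained from $z$ by switchings at indices other than $i$ and $j$. Hence $|\mathcal V(z')|=|\mathcal V(z)|$, and the two sets are equal.

It follows that $f$, together with all facets outside $\mathcal V(z)$, is a formulation. Any minimal formulation contained in it must keep $f$ in order to exclude $z$.
\end{proof}

\end{document}
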